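# The smoothed complexity of solving weakly convex problems on compact sets to global optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for linearly constrained multi-block weakly convex problems are known to converge linearly to KKT points under error bound conditions. We ask what it costs to converge linearly to a global minimizer. Let the objective be $c$-weakly convex, let the feasible points lie in a compact set $X$, and let the linear term of the objective be perturbed by a Gaussian vector with covariance $\sigma^2I$. Let $W$ be the Wills functional of $(c/\sigma)X$. We give a randomized method that, with probability at least $1-\delta$, converges to the global minimizer of the perturbed problem, with a bound on the optimality gap that shrinks by a factor of four per stage. Stage $t$ solves $(4W/\delta)^{O(1)}\log(t+1)$ strongly convex problems with the original blocks and constraints. No error bound, smoothness or good initial point is assumed. Conversely, let $X$ be any convex body for which $W$ exceeds an absolute constant. Then every randomized algorithm using values, subgradients and proximal steps of size at most $1/c$ needs $W^{\Omega(1)}$ oracle calls on some instance, at an accuracy that is inverse polynomial in the parameters. On every such body the smoothed oracle complexity is therefore $W^{\Theta(1)}$, up to logarithmic factors in the accuracy.

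**Keywords:** multi-block problems, weakly convex, global optimization, smoothed analysis, Wills functional, linear convergence rate

**MSC:** 90C26, 90C60, 65K10, 52A39

## 1 Introduction

This paper concerns the global solution of the multi-block problem

$$
\min_{x=(x_1,\dots,x_m)\in\mathbb R^n}\Big\{\sum_{i=1}^m f_i(x_i)-\langle a,x\rangle\ \Big|\ \sum_{i=1}^mA_ix_i=b,\quad x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}
$$

Each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $c$-weakly convex, and each $\mathcal X_i$ is closed and convex. The linear term is displayed separately because it will be random. Sparse and low-rank recovery with weakly convex penalties are typical examples.

For convex blocks, He and Han [1] introduced the distributed Douglas–Rachford splitting method (DDRSM). Hu, Xie, Cai and Han [2] studied it for weakly convex blocks. They derive a linear rate toward a KKT point from an error bound, a step size restriction involving $c$ and the error bound constant, and an iterate in the region where the bound holds. Other nonconvex splitting results [3, 4, 5], and the recent oracle complexity theory for weakly convex functions [6], also concern stationary points.

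Much less is available for global minimizers. In fixed dimension $n$, accuracy $\varepsilon$ requires of order $\varepsilon^{-n/2}$ evaluations in the worst case, even for smooth functions [7]. Linear rates are known under growth conditions that exclude other stationary points [8]. They are also known under assumptions on the size of the near-optimal sets, with constants that depend on the instance [9]. Convexification methods for problems with many blocks reach the optimum only up to a relaxation gap [10].

Smoothed analysis [11] replaces such assumptions by a random perturbation of an arbitrary instance. It has been applied to binary optimization [12] and to low-rank quasi-concave minimization over integral polytopes [13]. Cortild and Cartis [14] recently studied continuous optimization under random quadratic perturbations. To our knowledge, the smoothed complexity of global weakly convex minimization has not been determined.

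We determine it up to the constant in the exponent and logarithmic factors in the accuracy. Let $a\sim N(0,\sigma^2I)$, and suppose that the feasible points of (1.1) lie in a compact set $X$ of diameter $R$. Put

$$
W=(2\pi)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\tfrac12\operatorname{dist}^2\big(v,\tfrac c\sigma X\big)\Big)\,dv.\tag{1.2}
$$

- **Upper bound (Theorem 4.1).** With probability at least $1-\delta$, for all $t$ simultaneously, stage $t$ of Algorithm 1 solves $(4W/\delta)^{O(1)}\log(t+1)$ strongly convex instances of (1.1) and attains a global optimality gap of at most $3cR^24^{-t}$.
- **Lower bound (Theorem 5.1).** For every convex body $X$ with $W$ above an absolute constant, $W^{\Omega(1)}$ calls to a value, subgradient or proximal oracle with step at most $1/c$ are necessary at inverse polynomial accuracy.

The dimension enters the upper bound only through $W$. Direct integration and Lemma 2.1(i) give the following examples.

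| Set $X$ | $\log W$ |
|---|---|
| box with sides $s_1,\dots,s_n$ | $=\sum_j\log\big(1+cs_j/(\sigma\sqrt{2\pi})\big)$ |
| $\ell_1$-ball of radius $s$ | $\le (cs/\sigma)\sqrt{2\log 2n}$ |
| nuclear norm ball of radius $s$ in $\mathbb R^{p\times q}$ | $\le (cs/\sigma)(\sqrt p+\sqrt q)$ |

For fixed $cs/\sigma$, problems on an $\ell_1$-ball thus have $W=n^{o(1)}$. On the unit cube, $W$ is polynomial in $n$ exactly when $c/\sigma=O(n^{-1}\log n)$.

The algorithm solves the perturbed problem, and its cost is counted in convex subproblems. The constants in the exponents are far apart, and we make no claim of practical efficiency. The lower bound is a black-box bound, proved with extended-valued one-block instances.

The main difficulty in the upper bound is to control the near-optimal set at all accuracies at once. We measure its size by an integral and show that this integral is dominated by the Ornstein–Uhlenbeck flow of one measure of mass $W$. A maximal ergodic inequality then handles every scale. For the lower bound, we construct a function with $W^{\Omega(1)}$ well-separated, nearly optimal points for most values of $a$, and hide deeper wells at a few of them.

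Several ingredients are borrowed. Alternating random perturbations with local solves is the principle of basin hopping; see [15] for a proximal version. The relation between the Wills functional, covering numbers and local Gaussian widths is due to Mourtada [16], and Step 1 of Lemma 5.1 follows his approach. Lemma 5.3 uses the Poisson race underlying Gumbel sampling [17]. Hiding wells is a classical device [7], which we implement with the proximal hull [18, Example 1.44].

Section 2 collects notation and known inequalities. Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $B(x,r)$ is a closed ball. A *convex body* is a compact convex set with nonempty interior. We write $\xi$ for a standard Gaussian vector in $\mathbb R^n$, $g_u$ for the density of $N(0,uI)$, and $g=g_1$. The letter $C$ denotes absolute constants, which may change between occurrences.

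**Definition 2.1.** A function $f$ is *$c$-weakly convex* if $f+\frac c2\|\cdot\|^2$ is convex. Its proximal mapping is

$$\operatorname{prox}_{\beta f}(z)=\operatorname*{argmin}_x\Big\{f(x)+\frac1{2\beta}\|x-z\|^2\Big\}.$$

**Definition 2.2.** The *Gaussian width* and the *Wills functional* of a nonempty compact set $Y$ are

$$w(Y)=\mathbb E\max_{y\in Y}\langle\xi,y\rangle,\qquad \mathcal W(Y)=\int\max_{y\in Y}g(v-y)\,dv .$$

Thus $W=\mathcal W(\frac c\sigma X)\ge1$. The functional $\mathcal W$ is monotone and subadditive under unions. For convex $Y$ it is the sum of the intrinsic volumes of $Y/\sqrt{2\pi}$; see [19].

For $0<\varrho<1$, the Ornstein–Uhlenbeck operator is $U_\varrho F(a)=\mathbb EF(\varrho a+\sqrt{1-\varrho^2}\,\xi)$. These operators satisfy $U_\varrho U_{\varrho'}=U_{\varrho\varrho'}$, and their kernels are reversible:

$$g(y)\,g_u(a-\varrho y)=g(a)\,g_u(y-\varrho a),\qquad u=1-\varrho^2.\tag{2.1}$$

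We use the following known results.

**Lemma 2.1.** *Let $Y$ be nonempty and compact.*

(i) *(McMullen–Vitale [19])* $\mathcal W(Y)\le e^{w(Y)}$.

(ii) *(Sudakov [20]) The set $Y$ can be covered by at most $\exp(Cw(Y)^2/t^2)$ balls of radius $t$ centered in $Y$.*

(iii) *(Hopf–Dunford–Schwartz [21]) If $F\ge0$ and $\theta>0$, then*

$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}U_\varrho^jF(\xi)>\theta\Big)\le\frac{\mathbb EF(\xi)}\theta .$$

(iv) *(Stein's identities [22]) If $p:\mathbb R^n\to\mathbb R^n$ is Lipschitz with Jacobian $D$, then $\mathbb E\langle\xi,p(\xi)\rangle=\mathbb E\operatorname{tr}D(\xi)$ and*

$$\mathbb E\big(\langle\xi,p(\xi)\rangle-\operatorname{tr}D(\xi)\big)^2=\mathbb E\|p(\xi)\|^2+\mathbb E\operatorname{tr}\big(D(\xi)^2\big).$$

(v) *(Gaussian spectral gap) For square-integrable $F$, $\operatorname{Var}U_\varrho F(\xi)\le\varrho^2\operatorname{Var}F(\xi)$. If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(\xi)\le L^2$.*

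### 2.1 An equivalent formulation of problem (1.1)

Let $\Phi(x)=\sum_if_i(x_i)$ if $x$ satisfies the constraints of (1.1), and $\Phi(x)=+\infty$ otherwise. Then $\Phi$ is lower semicontinuous and $c$-weakly convex. Problem (1.1) is the minimization of $\Phi_a=\Phi-\langle a,\cdot\rangle$. We write

$$\Delta_a(x)=\Phi_a(x)-\min\Phi_a$$

for the global optimality gap.

The substitution $x=(\sigma/c)x'$, $a=\sigma a'$, followed by multiplication of the objective by $c/\sigma^2$, gives an equivalent problem with $c=\sigma=1$ on the set $(c/\sigma)X$. **All lemmas and proofs below use this normalization**, so that $W=\mathcal W(X)$. The algorithm and the theorems are stated in the original units.

## 3 A proximal list method for weakly convex problems

**Assumption 1.** The function $\Phi$ is proper, lower semicontinuous and $c$-weakly convex, with $c>0$.

**Assumption 2.** Its domain lies in a known compact set $X$ of diameter $R>0$.

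**Assumption 3.** The vector $a$ has law $N(0,\sigma^2I)$, and $\Phi$ does not depend on $a$.

The method keeps a list of separated, nearly optimal points. At each stage it takes proximal steps from random perturbations of these points and then thins the results. Let $C_0=2\cdot10^6$.

---

**Algorithm 1: Proximal list method**

**Input:** $\delta\in(0,1)$, $K\ge\log(4W/\delta)$, and a list $\mathcal L_0$ consisting of any one point of $X$.

For $t=1,2,\dots$, put $\ell_t=2^{-t}R$ and do the following.

1. For each $y\in\mathcal L_{t-1}$, draw $\lceil4e^{C_0K}\log(4t^2/\delta)\rceil$ independent centers $z\sim N\big(y,\frac{\ell_t^2}{200K}I\big)$.
2. For each center, let $x(z)=\operatorname{prox}_{\Phi_a/(2c)}(z)$. Compute a pair $(\tilde x,\tilde v)$ such that
$$\|\tilde x-x(z)\|\le\ell_t,\qquad|\tilde v-\Phi_a(x(z))|\le c\ell_t^2 .$$
3. Let $(\tilde x^t,\tilde v^t)$ be a pair with the smallest $\tilde v$. Discard all pairs with $\tilde v>\tilde v^t+3c\ell_t^2$.
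4. Let $\mathcal L_t$ be a maximal subset of the remaining points $\tilde x$ with pairwise distances at least $42\ell_t$.

---

**Remark 3.1.** The subproblem in Step 2 is

$$\min\Big\{\sum_{i=1}^m\big(f_i(x_i)-\langle a_i,x_i\rangle+c\|x_i-z_i\|^2\big)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.$$

Every block is strongly convex, so the convex DDRSM of [1] applies whenever the subproblem has a KKT point. The approximation $\tilde x$ need not be feasible. All subproblems of a stage can be solved in parallel.

**Remark 3.2.** If the sets $\mathcal X_i$ are compact, minimizing over the convex blocks leaves a function of the other blocks that satisfies Assumption 1. Hence only the nonconvex blocks need to be perturbed, and only they need to enter $W$.

**Remark 3.3.** The perturbation can come from the data. Suppose the objective contains $\frac12\|Gx-v\|^2$, where $G$ has full column rank and $v$ carries $N(0,s^2I)$ noise. The random linear term is then the sum of an $N(0,\sigma^2I)$ vector, with $\sigma=s\,\sigma_{\min}(G)$, and an independent remainder. Algorithm 1 uses only $\Phi_a$, so its analysis applies after conditioning on the remainder.

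## 4 Convergence analysis of the proximal list method

We measure the size of the near-optimal set at scale $u>0$ by

$$Z_a(u)=\int\sup_{x\in\operatorname{dom}\Phi}\Big\{e^{-\Delta_a(x)/u}\,g_u(z-x)\Big\}\,dz .\tag{4.1}$$

The first lemma bounds this quantity, for all $a$ and all $u<1$, in terms of a single measure.

**Lemma 4.1.** *There is a measure $\nu$ on $\mathbb R^n$ of total mass $W$ such that, for all $a\in\mathbb R^n$, $\varrho\in(0,1)$ and $u=1-\varrho^2$,*

$$Z_a(u)\le F_\varrho(a):=\frac1{g(a)}\int g_u(a-\varrho y)\,\nu(dy).$$

*Proof.* Let $p(v)$ minimize $\Phi+\frac12\|\cdot-v\|^2$. Every minimizer is a subgradient at $v$ of the finite convex function $(\Phi+\frac12\|\cdot\|^2)^*$. Thus $p$ is uniquely defined almost everywhere and is measurable. Put $\bar g(v)=\max_{x\in X}g(v-x)$, and let $\nu$ be the image of $\bar g(v)\,dv$ under $v\mapsto v-p(v)$. Its mass is $W$.

Fix $v$ and $x\in\operatorname{dom}\Phi$, and write $y=v-p(v)$ and $y'=v-x$. By the definition of $p$,

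$$\Phi(p(v))+\tfrac12\|y\|^2\le\Phi(x)+\tfrac12\|y'\|^2 .$$

Subtracting $\langle a,v\rangle$, completing squares and using $\Delta_a(p(v))\ge0$, we obtain

$$\tfrac12\|a-y\|^2\le\tfrac12\|a-y'\|^2+\Delta_a(x).\tag{4.2}$$

We also have the identity

$$\|a-\varrho y\|^2=\varrho\|a-y\|^2+(1-\varrho)\|a\|^2-\varrho(1-\varrho)\|y\|^2 .$$

Apply it to $y$ and $y'$, and put $\theta=\varrho/(1+\varrho)$. Then (4.2) gives

$$g_u(a-\varrho y)\ge e^{-\Delta_a(x)/u}\Big(\frac{g(y')}{g(y)}\Big)^{\theta}g_u(a-\varrho y').$$

Both $p(v)$ and $x$ lie in $X$, so $\bar g(v)\ge g(y)^\theta g(y')^{1-\theta}$. Multiplying the last two inequalities and using (2.1) yields

$$\bar g(v)\,g_u(a-\varrho y)\ge g(a)\,e^{-\Delta_a(x)/u}\,g_u(v-\varrho a-x).$$

The left side does not depend on $x$. Take the supremum over $x$, integrate over $v$, and substitute $z=v-\varrho a$. ∎

Call $a$ *regular* if for every $u>0$ there is $u'\in[u,6u]$ with $Z_a(u')\le e^K$.

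**Lemma 4.2.** *If $K\ge\log(4W/\delta)$, then $a$ is regular with probability at least $1-\delta/2$.*

*Proof.* We have $\mathbb EF_\varrho(\xi)=W$. Reversibility and the semigroup property give $U_{\varrho'}F_\varrho=F_{\varrho\varrho'}$.

Write $\varrho(s)=e^{-s/2}$ and fix $\eta=2^{-i}$. Apply Lemma 2.1(iii) to $U_{\varrho(\eta)}$ and $F_{\varrho(\eta)}$. With probability at least $1-\delta/2$,

$$\sum_{j=1}^{2k}F_{\varrho(j\eta)}(a)\le\frac{4kW}\delta\qquad\text{for all }k\ge1 .$$

For each $k$, one of the $k$ terms with $k<j\le2k$ is then at most $4W/\delta\le e^K$.

Let $E_i$ be the event that every positive multiple $s$ of $2^{-i}$ admits a dyadic rational $s'\in[s,2s]$ with $F_{\varrho(s')}(a)\le e^K$. We have shown that $\mathbb P(E_i)\ge1-\delta/2$. The events decrease with $i$, so their intersection satisfies the same bound. Let $a$ belong to this intersection.

If $u\le1/4$, choose a dyadic rational $s\in[2u,3u]$ and put $u'=1-e^{-s'}$. Then $u\le1-e^{-2u}\le u'\le6u$, and $Z_a(u')\le e^K$ by Lemma 4.1.

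If $u>1/4$, put $u'=\max\{u,1\}$. The density $g_{u'}$ is the convolution of $g$ with a probability measure. Hence $Z_a(u')\le\int\max_{x\in X}g_{u'}(z-x)\,dz\le W\le e^K$. ∎

Regularity bounds both the effect of the random centers and the length of the list.

**Lemma 4.3.** *Let $a$ be regular with $e^K\ge4$, and let $x^*$ minimize $\Phi_a$.*

(i) *For $u>0$, the point $x=\operatorname{prox}_{\Phi_a/2}(x^*+\sqrt u\,\xi)$ satisfies $\mathbb E_\xi\big[\Delta_a(x)+\|x-x^*\|^2\big]\le96Ku$.*

(ii) *For $\varepsilon>0$, a subset of $\{\Delta_a\le\varepsilon\}$ with pairwise distances at least $16\sqrt\varepsilon$ has at most $e^{3K}$ points.*

*Proof.* (i) Define

$$\omega(d)=\sup_x\Big\{\langle d,x-x^*\rangle-\tfrac12\|x-x^*\|^2-\Delta_a(x)\Big\}.$$

This function is convex and nonnegative, and $\omega(0)=0$. It is therefore nondecreasing along rays from the origin. Substituting $z=x^*+\sqrt{u'}\xi$ in (4.1) shows that $Z_a(u')=\mathbb E\exp\big(\omega(\sqrt{u'}\xi)/u'\big)$. Choose $u'\in[16u,96u]$ with $Z_a(u')\le e^K$. By Jensen's inequality,

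$$\mathbb E\,\omega(4\sqrt u\,\xi)\le\mathbb E\,\omega(\sqrt{u'}\xi)\le u'K\le96Ku .$$

Comparing $x$ with $x^*$ in the proximal subproblem gives $\Delta_a(x)+\|x-x^*\|^2\le2\sqrt u\langle\xi,x-x^*\rangle$. Therefore

$$\Delta_a(x)+\|x-x^*\|^2\le4\sqrt u\langle\xi,x-x^*\rangle-\Delta_a(x)-\|x-x^*\|^2\le\omega(4\sqrt u\,\xi),$$

which proves (i).

(ii) Suppose there are $P=\lceil e^{3K}\rceil$ such points. Choose $u'\in[\varepsilon/K,6\varepsilon/K]$ with $Z_a(u')\le e^K$. A Gaussian with covariance $u'I$, centered at one of the points, leaves the Voronoi cell of that point with probability at most

$$P\exp\Big(-\frac{256\varepsilon}{8u'}\Big)\le Pe^{-5K}\le\tfrac12 .$$

Splitting (4.1) over the cells gives $Z_a(u')\ge e^{-K}P/2>e^K$, a contradiction. ∎

**Theorem 4.1.** *Suppose Assumptions 1–3 hold, and run Algorithm 1 with $K\ge\log(4W/\delta)$. Let $x^t$ be the exact solution of the subproblem that produced $\tilde x^t$, so that $x^t$ is feasible and $\|\tilde x^t-x^t\|\le2^{-t}R$. With probability at least $1-\delta$ over $a$ and the random centers, the following statements hold for all $t\ge1$.*

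(i) $\Delta_a(x^t)\le3cR^2\,4^{-t}$.

(ii) *Stage $t$ solves at most $e^{CK}\log(t+1)$ subproblems. For $K=\log(4W/\delta)$, this is $(4W/\delta)^C\log(t+1)$.*

(iii) *The global minimizer $x^*$ is unique, and $\|\tilde x^t-x^*\|\le\kappa\,2^{-t}$ for a finite constant $\kappa$ depending on the instance.*

*Proof.* Fix a regular $a$ and a minimizer $x^*$, and put $\ell_0=R$. Consider the property

$$|\mathcal L_t|\le e^{3K},\qquad\operatorname{dist}(x^*,\mathcal L_t)\le44\ell_t .\tag{4.3}$$

It holds for $t=0$. Assume it holds for $t-1$, and condition on the first $t-1$ stages.

Put $u=\ell_t^2/(200K)$, and call a center $z$ *successful* if

$$\Delta_a(x(z))+\|x(z)-x^*\|^2\le\ell_t^2 .$$

By Lemma 4.3(i) and Markov's inequality, a center drawn from $N(x^*,uI)$ is successful with probability at least $1/2$. Take $y\in\mathcal L_{t-1}$ with $\|y-x^*\|\le88\ell_t$, and let $q$ be the success probability under $N(y,uI)$. The Cauchy–Schwarz inequality gives

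$$\frac14\le q\int\frac{g_u(z-x^*)^2}{g_u(z-y)}\,dz=q\,e^{\|y-x^*\|^2/u}\le q\,e^{C_0K},$$

since $88^2\cdot200\le C_0$. Hence stage $t$ has a successful center with probability at least $1-\delta/(4t^2)$.

Suppose it does. Its reported value is at most $\min\Phi_a+2\ell_t^2$, while every reported value is at least $\min\Phi_a-\ell_t^2$. Consequently the successful pair survives Step 3, we have $\Delta_a(x^t)\le3\ell_t^2$, and every surviving pair has $\Delta_a(x(z))\le6\ell_t^2$.

The exact solutions corresponding to $\mathcal L_t$ have pairwise distances at least $40\ell_t>16\sqrt6\,\ell_t$. Lemma 4.3(ii) therefore gives $|\mathcal L_t|\le e^{3K}$. The successful point $\tilde x$ is within $2\ell_t$ of $x^*$ and, by maximality, within $42\ell_t$ of $\mathcal L_t$. This proves (4.3) for $t$.

By Lemma 4.2, the total failure probability is at most $\delta/2+\sum_t\delta/(4t^2)<\delta$. This proves (i). Statement (ii) follows from (4.3) and $\log(4t^2/\delta)\le K+2\log t$.

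For (iii), the conjugate $\Phi^*$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $a$. At such a point, every minimizer of $\Phi_a$ equals $x^*=\nabla\Phi^*(a)$, and there is $L\in(0,\infty)$ with

$$\Phi^*(a+d)\le\Phi^*(a)+\langle x^*,d\rangle+\tfrac L2\|d\|^2\qquad\text{for all }d .$$

Fenchel's inequality with $d=(x-x^*)/L$ gives $\Delta_a(x)\ge\|x-x^*\|^2/(2L)$. Now (iii) follows from (i). ∎

## 5 A matching lower bound on convex bodies

**Definition 5.1.** An *oracle call* returns either $\Phi(z)$ and $\partial\Phi(z)$ at a chosen point $z$, or the set $\operatorname{prox}_{\beta\Phi}(z)$ for a chosen $z$ and $\beta\in(0,1/c]$. An algorithm is given $X,c,\sigma,\varepsilon$ and $a$, and may be randomized. The *smoothed complexity* $\mathcal C(X,c,\sigma,\varepsilon)$ is the least $Q$ for which some algorithm with at most $Q$ calls has the following property: for every $\Phi$ satisfying Assumptions 1 and 2, it returns a point with $\Delta_a(x)\le\varepsilon$ with probability at least $1/2$ over $a\sim N(0,\sigma^2I)$ and its own randomness.

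Throughout this section, $X$ is a convex body of diameter $R$ containing a ball $B(x^0,r)$. We assume $W\ge W_0$, where $W_0$ is a sufficiently large absolute constant.

### 5.1 A convex potential with a large Hessian

**Lemma 5.1.** *There are an absolute constant $\alpha_1>0$ and a smooth convex function $\Psi:\mathbb R^n\to\mathbb R$, with $\nabla\Psi(\mathbb R^n)\subseteq X$, whose Hessian $H$ satisfies*

$$\tfrac r2(1+\|a\|^2)^{-3/2}I\preceq H(a)\preceq CR\,I,\qquad\|H(a)-H(a')\|\le CR\|a-a'\|,\tag{5.1}$$

$$\mathbb P\big(\log\det(I+H(\xi))\ge\alpha_1\log W\big)\ge0.95 .\tag{5.2}$$

*Proof.* **Step 1: decomposition into scales.** Put

$$w_X(t)=\max_{\theta\in X}w(X\cap B(\theta,t)).$$

The width of $X\cap B(\theta,t)$ is positive and nondecreasing in $t$. By convexity, its ratio to $t$ is nonincreasing. These properties imply continuity in $(\theta,t)$, so the maximum is attained, and $w_X$ inherits them.

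For each integer $j\ge0$ there is thus a unique $t_j>0$ with $w_X(t_j)=4^{-j}t_j^2$, and $2t_j\le t_{j+1}\le4t_j$. Let $J\ge0$ be the least index with $t_{J+1}\ge R$, and set

$$d_j=(4^{-j}t_j)^2=\big(w_X(t_j)/t_j\big)^2,\qquad S=\sum_{j=0}^Jd_j .$$

The sequence $d_j$ is nonincreasing.

Since $w_X(t_{j+1})\le4w_X(t_j)$, Lemma 2.1(ii) covers each set $X\cap B(\theta,t_{j+1})$, $\theta\in X$, by at most $e^{Cd_j}$ balls of radius $t_j$ centered in $X$. Iterating, we cover $X$ by at most $e^{CS}$ sets $X\cap B(\theta,t_0)$. Each has Wills functional at most $e^{d_0}$ by Lemma 2.1(i). Subadditivity gives

$$\log W\le CS.\tag{5.3}$$

Moreover, $d_j\ge1/(2\pi)$ for all $j\le J$. If $J=0$, this follows from (5.3) and $W\ge W_0$. If $J\ge1$, then $t_J<R$, so $X$ contains a segment of length $t_J$, whose width is $t_J/\sqrt{2\pi}$.

**Step 2: one projection for each scale.** Let $\theta_j$ attain $w_X(t_j)$, and put

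$$Y_j=4^{-j}\big((X\cap B(\theta_j,t_j))-\theta_j\big).$$

Then $Y_j\subseteq B(0,\sqrt{d_j})$ and $w(Y_j)=d_j$. The projection $p_j$ onto $Y_j$ is the gradient of the convex function

$$\psi_j(a)=\max_{y\in Y_j}\big\{\langle a,y\rangle-\tfrac12\|y\|^2\big\}.$$

Its Jacobian $D_j$ exists almost everywhere and satisfies $0\preceq D_j\preceq I$.

The function $\langle a,p_j(a)\rangle=\psi_j(a)+\frac12\|p_j(a)\|^2$ is $2\sqrt{d_j}$-Lipschitz, and its Gaussian mean lies in $[d_j/2,d_j]$. By Lemma 2.1(iv), $\operatorname{tr}D_j$ has the same mean, and the two functions differ by at most $\sqrt{2d_j}$ in $L^2$. By Lemma 2.1(v), the standard deviation of $\operatorname{tr}D_j$ is at most $(2+\sqrt2)\sqrt{d_j}\le9d_j$.

Fix $\varrho=1/200$ and put $\tilde D_j=U_\varrho D_j$. The sum $\sum_{j\le J}\operatorname{tr}\tilde D_j$ has mean at least $S/2$ and standard deviation at most $9\varrho S$. Chebyshev's inequality yields

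$$\mathbb P\Big(\sum_{j=0}^J\operatorname{tr}\tilde D_j(\xi)\ge S/4\Big)\ge0.95 .\tag{5.4}$$

**Step 3: combining the scales.** Choose weights $\omega_0,\dots,\omega_J$ proportional to $2^{-j}$ with sum one, so that $\omega_j\ge2^{-j-1}$. The map $\bar p=\sum_j\omega_j(\theta_j+4^jp_j)$ is the gradient of a convex function and takes values in $X$. Define $\Psi$ by

$$\nabla\Psi(a)=\frac12U_\varrho\bar p(a)+\frac12\Big(x^0+\frac{ra}{\sqrt{1+\|a\|^2}}\Big).$$

Then $\Psi$ is smooth and convex, and $\nabla\Psi$ takes values in $X$. The second term gives the lower bound in (5.1). The other bounds in (5.1) follow by differentiating the Gaussian kernel, using $\|\bar p-x^0\|\le R$ and $r\le R$.

Put $\gamma_j=2^j\varrho/4$ and $G_j=I+\sum_{i<j}\gamma_i\tilde D_i$. Then $I+H\succeq G_{J+1}$ and $G_j\preceq(1+\gamma_j)I$. Therefore

$$
\begin{aligned}
\log\det G_{j+1}-\log\det G_j&=\log\det\big(I+\gamma_j\tilde D_j^{1/2}G_j^{-1}\tilde D_j^{1/2}\big)\\
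&\ge\log\det\Big(I+\frac{\gamma_0}{1+\gamma_0}\tilde D_j\Big)\ge\log\Big(1+\frac{\gamma_0}{1+\gamma_0}\Big)\operatorname{tr}\tilde D_j .
\end{aligned}
$$

The last step uses concavity of the logarithm and $0\preceq\tilde D_j\preceq I$. Summing over $j$ and applying (5.3) and (5.4) proves (5.2). ∎

### 5.2 Many separated candidates for most perturbations

Set

$$\lambda=\alpha_1\log W,\qquad M=2+n+R+1/r,\qquad\tau=M^{-C_1},$$

where $C_1$ is a large absolute constant. Define

$$\mathcal D(a,y)=\Psi(a)-\Psi(y)-\langle\nabla\Psi(y),a-y\rangle\ge0,$$

$$\pi_a(dy)=\frac1{N_a}\,e^{-\mathcal D(a,y)/\tau}g(y)\,dy,$$

where $N_a$ makes $\pi_a$ a probability measure.

**Lemma 5.2.** *Suppose that $\|a\|\le5\sqrt n$ and $\log\det(I+H(a))\ge\lambda$. Then, for every $z\in\mathbb R^n$,*

$$\pi_a\big\{y:\|\nabla\Psi(y)-z\|\le\tfrac12\sqrt{\tau\lambda}\big\}\le e^{-\lambda/5}.$$

*Proof.* By (5.1), there is an absolute constant $k$ such that, on $B(a,1)$, the Hessian is $M^k$-Lipschitz and lies between $M^{-k}I$ and $M^kI$. We may also assume $\|a\|+1\le M^k$. Write $H=H(a)$ and $\eta=\tau^{2/5}$, and take $C_1$ so large that $2nM^k\tau^{1/5}\le1$.

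We have

$$\mathcal D(a,a+d)=\int_0^1s\,\langle H(a+sd)d,d\rangle\,ds .\tag{5.5}$$

For $\|d\|\le\eta$, the choice of $\tau$ therefore gives

$$\big|\mathcal D(a,a+d)-\tfrac12\langle Hd,d\rangle\big|\le\tau,\qquad\Big|\log\frac{g(a+d)}{g(a)}\Big|\le1,$$

$$\|\nabla\Psi(a+d)-\nabla\Psi(a)-Hd\|\le\sqrt\tau .\tag{5.6}$$

On $B(a,\eta)$, the unnormalized density of $\pi_a$ is thus within a factor $e^2$ of $N_0$ times the density of $N(a,\tau H^{-1})$, where

$$N_0=g(a)(2\pi\tau)^{n/2}(\det H)^{-1/2}\ge e^{-13n}(\tau M^{-k})^{n/2}.$$

By Markov's inequality, this Gaussian gives mass at least $1/2$ to $B(a,\eta)$. Hence $N_a\ge N_0/(2e^2)$, and on this ball $\pi_a$ is at most $2e^4$ times the Gaussian measure.

The function $\mathcal D(a,\cdot)$ is nondecreasing along rays from $a$. By (5.5), it is at least $\frac12M^{-k}\eta^2$ outside $B(a,\eta)$. The mass of $\pi_a$ outside the ball is therefore at most

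$$2e^2N_0^{-1}\exp\big(-\tfrac12M^{C_1/5-k}\big)\le e^{-\lambda}.$$

The last inequality holds for a sufficiently large absolute $C_1$. Indeed, $\lambda\le n\log(1+M^k)$, so $\lambda+\log(2e^2/N_0)\le(C+C_1)M^2$, and $M\ge3$.

If $y\sim N(a,\tau H^{-1})$, then $H(y-a)/\sqrt\tau$ has the law of $H^{1/2}\xi$. Put $z'=(z-\nabla\Psi(a))/\sqrt\tau$. For $\lambda\ge25$ we have $(\frac12\sqrt\lambda+1)^2\le\lambda/2$. By (5.6), the probability in the lemma is at most

$$e^{-\lambda}+2e^4\,\mathbb P\big(\|H^{1/2}\xi-z'\|^2\le\lambda/2\big).$$

Finally,

$$\mathbb P\big(\|H^{1/2}\xi-z'\|^2\le\lambda/2\big)\le e^{\lambda/4}\,\mathbb Ee^{-\|H^{1/2}\xi-z'\|^2/2}\le\frac{e^{\lambda/4}}{\sqrt{\det(I+H)}}\le e^{-\lambda/4}.$$

The claim follows when $W_0$ is large. ∎

Let $y_1,y_2,\dots$ be independent standard Gaussian vectors. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. All of these are independent of $a$. Define *candidates* $x_k\in X$ and *heights* $v_k$ by

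$$x_k=\nabla\Psi(y_k),\qquad v_k=\langle y_k,x_k\rangle-\Psi(y_k)+\tau\log\Gamma_k .$$

From here on, subscripts label candidates rather than blocks. For every $a$,

$$v_k-\langle a,x_k\rangle=-\Psi(a)+\tau\log\big(\Gamma_ke^{\mathcal D(a,y_k)/\tau}\big).\tag{5.7}$$

Almost surely this tends to infinity with $k$, so it has a minimum $\mu_a$. The *loss* of index $k$ is $v_k-\langle a,x_k\rangle-\mu_a$. Put

$$L=e^{\lambda/1000},\qquad h=2\tau\log L .$$

Call an index *relevant* if its loss is at most $h$.

**Lemma 5.3.** *With probability at least $0.88$ over $a$ and the candidates, at least $L/100$ indices have loss at most $h/2$, and the relevant candidates have pairwise distances greater than $10\sqrt h$.*

*Proof.* By (5.2) and Markov's inequality, $a$ satisfies the hypotheses of Lemma 5.2 with probability at least $0.91$. Fix such an $a$.

By the mapping theorem for Poisson processes, the points $\big(N_a\Gamma_ke^{\mathcal D(a,y_k)/\tau},\,y_k\big)$ form a Poisson process with intensity $dt\otimes\pi_a$. Order them by their first coordinates $\Gamma'_1<\Gamma'_2<\cdots$. The corresponding vectors $y$ are independent with law $\pi_a$. By (5.7), the $i$-th smallest loss is $\tau\log(\Gamma_i'/\Gamma_1')$.

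For $s>1$, conditioning on $\Gamma'_1$ shows that $\#\{i:\Gamma_i'\le s\Gamma_1'\}$ equals $j\ge1$ with probability $s^{-1}(1-s^{-1})^{j-1}$. Taking $s=L$, fewer than $L/100$ indices have loss at most $h/2$ with probability at most $0.01$. Taking $s=L^2$, more than $100L^2$ indices are relevant with probability at most $0.01$.

Since $10\sqrt h\le\frac12\sqrt{\tau\lambda}$, Lemma 5.2 applies to each pair among the first $\lfloor100L^2\rfloor$ candidates in this order. The probability that some pair is within distance $10\sqrt h$ is at most $10^4L^4e^{-\lambda/5}$. This is at most $0.01$ when $W_0$ is large. ∎

### 5.3 Hidden wells and the complexity theorem

Let $\Phi_\emptyset$ be the largest lower semicontinuous convex function with $\Phi_\emptyset(x_k)\le v_k$ for all $k$. It is proper, its domain lies in $X$, and $\Phi_\emptyset\ge\mu_a+\langle a,\cdot\rangle$.

For a set $\mathcal I$ of *marked* indices, we lower the marked heights by $h$ and take the proximal hull:

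$$e_\emptyset(z)=\min_x\big\{\Phi_\emptyset(x)+\tfrac12\|x-z\|^2\big\},$$

$$e_{\mathcal I}(z)=\min\Big\{e_\emptyset(z),\ \inf_{k\in\mathcal I}\big(v_k-h+\tfrac12\|x_k-z\|^2\big)\Big\},$$

$$\Phi_{\mathcal I}(x)=\sup_z\big\{e_{\mathcal I}(z)-\tfrac12\|x-z\|^2\big\}.\tag{5.8}$$

For $\mathcal I=\emptyset$, formula (5.8) returns $\Phi_\emptyset$ by biconjugation.

**Lemma 5.4.** *The following statements hold.*

(i) *The function $\Phi_{\mathcal I}$ satisfies Assumptions 1 and 2, and $\Phi_{\mathcal I}(x_k)\le v_k-h$ for $k\in\mathcal I$.*

(ii) *If $\mathcal I$ contains no relevant index, then $\Phi_{\mathcal I}\ge\mu_a+\langle a,\cdot\rangle$.*

(iii) *The answer to an oracle call depends on $\mathcal I$ only through the marks of the candidates in one ball of radius $5\sqrt h$. The center of this ball is determined by the call and by $\Phi_\emptyset$.*

*Proof.* (i) The function $\Phi_{\mathcal I}+\frac12\|\cdot\|^2$ is a supremum of affine functions, so it is lower semicontinuous and convex. From $e_\emptyset-h\le e_{\mathcal I}\le e_\emptyset$ we get

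$$\Phi_\emptyset-h\le\Phi_{\mathcal I}\le\Phi_\emptyset .\tag{5.9}$$

Thus $\Phi_{\mathcal I}$ is proper and has the same domain as $\Phi_\emptyset$. The bound at $x_k$ is immediate from (5.8).

(ii) In this case $v_k-h\ge\mu_a+\langle a,x_k\rangle$ for every $k\in\mathcal I$. Hence $e_{\mathcal I}(z)\ge\mu_a+\langle a,z\rangle-\frac12\|a\|^2$. Take $z=x+a$ in (5.8).

(iii) Fix $x\in\operatorname{dom}\Phi_\emptyset$. By (5.9), the supremum in (5.8) may be restricted to those $z$ with

$$e_\emptyset(z)-\tfrac12\|x-z\|^2\ge\Phi_\emptyset(x)-\tfrac98h .$$

This set does not depend on $\mathcal I$. For such a $z$, put $\bar z=\operatorname{prox}_{\Phi_\emptyset}(z)$. Strong convexity gives $\|x-\bar z\|\le\frac32\sqrt h$. If $\|x_k-x\|>3\sqrt h$, then $\|x_k-\bar z\|>\frac32\sqrt h$, and

$$v_k-h+\tfrac12\|x_k-z\|^2\ge e_\emptyset(z)+\tfrac12\|x_k-\bar z\|^2-h>e_\emptyset(z).$$

So $\Phi_{\mathcal I}(x)$ depends only on the marks within distance $3\sqrt h$ of $x$. The subdifferential is determined by the values in any neighborhood of $x$, which settles calls of the first kind.

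For a proximal call with $\beta\le1$, strong convexity and (5.9) place every minimizer within distance $\sqrt{2h}$ of $\operatorname{prox}_{\beta\Phi_\emptyset}(z)$. The answer is determined by the values of $\Phi_{\mathcal I}$ on that ball, and $3+\sqrt2<5$. ∎

**Theorem 5.1.** *There are absolute constants $\alpha,C,C_1,W_0>0$ with the following property. Let $X\subset\mathbb R^n$ be a convex body of diameter $R$ that contains a ball of radius $r$. Let $c,\sigma>0$, and suppose that the number $W$ in (1.2) is at least $W_0$. If*

$$0<\varepsilon\le\frac{\sigma^2}c\Big(2+n+\frac{cR}\sigma+\frac\sigma{cr}\Big)^{-C_1},$$

*then, with $T=\lceil\log_4(3cR^2/\varepsilon)\rceil$,*

$$W^\alpha\le\mathcal C(X,c,\sigma,\varepsilon)\le W^C\,T\log(T+1).$$

*Proof.* For the upper bound, run $T$ stages of Algorithm 1 with $\delta=1/2$, $K=\log(8W)$ and exact subproblem solutions. Stop early if a list has more than $e^{3K}$ points. Each subproblem costs two oracle calls, because $\operatorname{prox}_{\beta\Phi_a}(z)=\operatorname{prox}_{\beta\Phi}(z+\beta a)$. Theorem 4.1 and (4.3) give the bound.

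For the lower bound, normalize so that $c=\sigma=1$. Then $\varepsilon\le\tau\le h/4$ when $W_0$ is large. Mark each index independently with probability $q=500/L<1$, and let $\mathcal I$ be the set of marked indices. The random function $\Phi_{\mathcal I}$ is independent of $a$.

Consider an algorithm that makes at most $Q$ calls. Condition on $a$, the candidates and their heights, the marks of the irrelevant indices, and the randomness of the algorithm. Assume that the event of Lemma 5.3 holds. The marks of the relevant indices are still independent.

With conditional probability at least $1-e^{-5}>0.99$, some index with loss at most $h/2$ is marked. Lemma 5.4(i) then gives

$$\min_x\{\Phi_{\mathcal I}(x)-\langle a,x\rangle\}\le\mu_a-h/2 .\tag{5.10}$$

Let $\mathcal I'$ be $\mathcal I$ with the relevant indices removed. Run the algorithm on $\Phi_{\mathcal I'}$, and append a value call at its output $\hat x$. This run is determined by the conditioning. A ball of radius $5\sqrt h$ contains at most one relevant candidate, so the balls of Lemma 5.4(iii) for this run contain at most $Q+1$ relevant candidates in total.

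With conditional probability at least $1-(Q+1)q$, none of these candidates is marked. The runs on $\Phi_{\mathcal I}$ and $\Phi_{\mathcal I'}$ then coincide, and Lemma 5.4(ii) gives

$$\Phi_{\mathcal I}(\hat x)-\langle a,\hat x\rangle\ge\mu_a .$$

If (5.10) also holds, the output has optimality gap at least $h/2>\varepsilon$.

The success probability, averaged over the random function, is therefore at most $0.13+(Q+1)q$. An algorithm that succeeds with probability at least $1/2$ on every fixed function must have $Q+1\ge0.37L/500$. Since $L=W^{\alpha_1/1000}$, this gives $Q\ge W^\alpha$ with $\alpha=\alpha_1/2000$, provided $W_0$ is large enough. ∎

## 6 Conclusion

After a Gaussian perturbation of its linear term, a multi-block weakly convex problem on a compact set can be solved globally, with high probability and at a linear rate per stage, through convex problems with the same blocks and constraints. The number of subproblems in stage $t$ is polynomial in the Wills functional and the inverse failure probability, times $\log(t+1)$. On every convex body with a sufficiently large Wills functional, a polynomial dependence on that functional is necessary in the oracle model.

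Two questions remain open. One is the best exponent of $W$. The other is whether the factor $T\log(T+1)$ in Theorem 5.1 can be improved or matched by a lower bound.

## References

[1] H. He, D. Han. A distributed Douglas–Rachford splitting method for multi-block convex minimization problems. *Adv. Comput. Math.* 42 (2016).

[2] L. Hu, J. Xie, X. Cai, D. Han. A distributed Douglas–Rachford splitting method for solving linear constrained multi-block weakly convex problems. arXiv:2411.11486.

[3] G. Li, T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.* 159 (2016).

[4] A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30 (2020).

[5] L. F. Maia, R. D. C. Monteiro, G. N. Silva. A parallel adaptive proximal ADMM for linearly constrained separable composite optimization problems. arXiv:2611.00570.

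[6] J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

[7] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[8] F.-Y. Liao, L. Ding, Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775.

[9] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

[10] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

[11] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51 (2004).

[12] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35 (2006).

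[13] J. A. Kelner, E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. *FOCS*, 2007.

[14] D. Cortild, C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

[15] G. Lauga, C. Molinari, S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364.

[16] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[17] C. J. Maddison, D. Tarlow, T. Minka. A* sampling. *NeurIPS*, 2014.

[18] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

[19] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24 (1996).

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] U. Krengel. *Ergodic Theorems.* De Gruyter, 1985.

[22] P. C. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49 (2021).
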